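# Efficient Quasi-Likelihood Regression with Any Number of Indices and Unknown Link and Variance Functions

Claude

*Autonomous unpublished manuscript*

Running headline: Efficient multiple-index regression

ABSTRACT. We study regression in which the mean is a sum of $M$ unknown ridge functions and the variance is an unknown function of the mean. We derive the information bound for the index directions and construct an estimator that attains it whenever the information is nonsingular. Otherwise no regular estimator exists. The number of indices may exceed the number of predictors, and the links need not be monotone. We assume a random sample with bounded predictors, nondegenerate responses with slightly more than four conditional moments, links with a Hölder derivative, a variance function with a Lipschitz derivative, a density for the mean, and two identification conditions. Suppose that the support of the design is the closure of a connected open set, and that the design dominates a uniform law on a ball where no link is a polynomial of low degree. Then the identification conditions hold, the information is nonsingular, and $M$ is selected consistently. For $M\ge2$, monotone links and exponential family responses, we also show that no regular estimator has the covariance stated by Chiou & Müller (2004). Our estimator is a theoretical construction rather than a fast algorithm.

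Key words: additive index model, balancing weights, projection pursuit regression, quasi-likelihood, semi-parametric efficiency, variance function

## 1. Introduction

Quasi-likelihood (Wedderburn, 1974) needs only a model for the mean and a function that expresses the variance in terms of the mean. Chiou & Müller (1998) left both the link and the variance function unspecified for a single index. Chiou & Müller (2004), cited below as CM, passed to a sum of $M$ indices, each with its own link, and called this the MUSE model. Their main result, theorem 3, is stated for linearly independent directions, monotone links with three derivatives, a variance function with two derivatives, eight moments, and a fixed design with smooth index densities. It asserts that each estimated direction is asymptotically normal, with the covariance that would apply if the unknown functions were known.

For one index, much is now understood; see Ichimura (1993), Cui, Härdle & Zhu (2011), Lian, Liang & Carroll (2015), Kuchibhotla & Patra (2020) and, for independent errors, Xu *et al.* (2026). With several indices and an unrestricted multivariate link, Ma & Zhu (2014) estimate the span of the directions efficiently, but the individual directions are then not identified.

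The additive form goes back to projection pursuit (Friedman & Stuetzle, 1981). Hall (1989) and Chen (1991) obtained rates, Yuan (2011) studied identifiability, and Chen & Samworth (2016) proved consistency under shape constraints. Wang *et al.* (2015) treated indices built from prescribed groups of predictors. Balasubramanian, Fan & Yang (2018) gave rates for moment estimators in overcomplete models, and Peng, Zhu & Xie (2026) studied computation. Closest in aim is Lin *et al.* (2023), who prove efficiency of a likelihood-type estimator in a structured multiple-index model. Their bound concerns a full likelihood rather than a model for two moments. We know of no earlier attained bound for the MUSE model with $M\ge2$, and of no efficiency result for more indices than predictors.

Three difficulties arise. First, the efficient score involves a projection onto a sum of function spaces that need not be closed. The approximation conditions of general sieve theory (Ai & Chen, 2003) are therefore hard to verify. Second, the links may be determined only up to polynomials that cancel in the mean but not in the score. Third, the variance is a function of the whole unknown sum and carries information about every component.

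Under assumptions (A1)–(A4) below, we prove that a regular estimator exists if and only if an explicit information matrix is nonsingular, and that the bound is then attained. No smoothness is required of the design, of the higher conditional moments or of the efficient score. The bound is never larger than the quasi-likelihood bound, and we say exactly when it is smaller. We also show that the adaptivity asserted in CM fails for regular estimators of the mean model as soon as there are two indices with monotone links.

The construction adapts several known ideas. Weights chosen by balancing worst-case bias against variance are due to Donoho (1994) and, in the form closest to ours, to Hirshberg & Wager (2021). They treat linear functionals over convex classes, whereas our model is nonlinear and its components are not unique. We also use median-of-means tournaments (Lugosi & Mendelson, 2020), Le Cam's discretization device, and the classical removal of ridge functions by differentiation (Diaconis & Shahshahani, 1984; Pinkus, 2015). The use of the second moment is in the spirit of Godambe & Thompson (1989), and the form of the bound follows Chamberlain (1992).

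Section 2 describes the model, its identifiability and its information. The estimator is defined in section 3, and orthogonal indices are discussed in section 4. Section 5 gives two examples, section 6 the asymptotic results and section 7 some remarks. The proofs are in the appendices.

## 2. The model

### 2.1. Model and assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ with law $P$, where $X\in\mathbb R^p$, $p\ge2$, and

$$E(Y\mid X)=\mu_0(X)=\sum_{k=1}^M g_{0k}(\beta_k^TX),\tag{1}$$

$$\operatorname{var}(Y\mid X)=\sigma^2(\mu_0(X)).\tag{2}$$

The directions are $\beta_k=\beta_k(b_0)$. Here $b\mapsto(\beta_1(b),\dots,\beta_M(b))$ is a known $C^2$ map, with derivative of rank $d\ge1$, from an open set $B\subset\mathbb R^d$ to $M$-tuples of pairwise nonparallel unit vectors. Different values of $b$ are required to give different sets of lines. Without constraints, $d=M(p-1)$, and labels and signs can be fixed by $\beta_{1p}>\dots>\beta_{Mp}>0$ after a generic rotation of the axes.

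We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the norm of $L^2(P)$. Put

$$T=(Y,Y^2)^T,\qquad m_0=E(T\mid X),\qquad \xi=T-m_0,\qquad \Omega=\operatorname{cov}(T\mid X).$$

Fix $\alpha\in(0,1]$. For $g$ on $[-1,1]$, let $\|g\|_\alpha$ be the sum of $\sup|g|$, $\sup|g'|$ and the $\alpha$-Hölder constant of $g'$. For $w$ on $\mathbb R$, define $\|w\|_*$ in the same way with the Lipschitz constant of $w'$. Let $\Theta$ consist of all $\theta=(b,g,w)$ with $b=b(\theta)\in B$, $g=(g_1,\dots,g_M)$ and finite norms. Define

$$\mu_\theta(x)=\mu_{b,g}(x)=\sum_k g_k(\beta_k(b)^Tx),\qquad m_\theta=(\mu_\theta,\ w(\mu_\theta))^T,\qquad \dot\mu_{b,g}=\partial\mu_{b,g}/\partial b .$$

We abbreviate $\dot\mu_g=\dot\mu_{b_0,g}$ and $\dot\mu=\dot\mu_{g_0}$, and write $\dot\beta_k$ for the $p\times d$ Jacobian of $\beta_k(b)$ at $b_0$. Equations (1) and (2) say that $m_0=m_{\theta_0}$, where $w_0(t)=t^2+\sigma^2(t)$ on the range of $\mu_0$.

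**(A1)** $|X|\le1$, the moment $E(|Y|^{4+\delta}\mid X)$ is bounded for some $\delta\in(0,4]$, and the eigenvalues of $\Omega$ are bounded away from zero.

**(A2)** $\theta_0=(b_0,g_0,w_0)\in\Theta$, and the law $F$ of $\mu_0(X)$ has a Lebesgue density.

### 2.2. Identifiability

Let $\mathcal Q$ be the space of $M$-tuples $q$ of polynomials of degree at most $M$ with $\mu_{b_0,q}(X)=0$ almost surely. Replacing $g_0$ by $g_0+q$ leaves the mean unchanged, but it adds $\dot\mu_q$ to $\dot\mu$. We therefore define $\mathcal N$ as the closed linear span in $L^2(P)$ of

* the functions $h(\beta_k^TX)$, with $h$ continuous and $1\le k\le M$, and
* the coordinates of $\dot\mu_q(X)$, $q\in\mathcal Q$.

**(A3)** If $\theta\in\Theta$ and $\mu_\theta(X)=\mu_0(X)$ almost surely, then $b(\theta)=b_0$.

**(A4)** If $\max_k\|q_k\|_\alpha<\infty$ and $\mu_{b_0,q}(X)=0$ almost surely, then the coordinates of $\dot\mu_q$ lie in $\mathcal N$.

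The following condition will turn out to be necessary and sufficient for regular estimation.

**(A5)** There is no $u\ne0$ with $u^T\dot\mu\in\mathcal N$.

Let $\rho$ be the least integer for which the tensors $\beta_1^{\otimes\rho},\dots,\beta_M^{\otimes\rho}$ are linearly independent. Always $\rho\le M-1$, and $\rho=1$ for $M\ge2$ linearly independent directions.

**Proposition 1**

*Assume $|X|\le 1$ and $\theta_0\in\Theta$.*

*(a) Suppose that the law of $X$ dominates a positive multiple of Lebesgue measure on an open ball $G_0$. Suppose also that no $g_{0k}$ is a polynomial of degree at most $2\rho$ on the interval $\beta_k^TG_0$. Then (A3) and (A5) hold. Moreover, $\mu_0$ has positive $L^2(P)$ distance from the set of all sums of fewer than $M$ continuous ridge functions.*

*(b) If the support of $X$ is the closure of a connected open set, then (A4) holds.*

For $\rho=1$ the degree cannot be lowered, since $x_1^2+x_2^2$ is invariant under rotation.

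### 2.3. Information

Put $J=(1,w_0'(\mu_0))^T$ and

$$\mathcal T=\{Jh+(0,\nu(\mu_0))^T:\ h\in\mathcal N,\ \nu\in L^2(F)\}.$$

This is a closed space of bivariate functions of $X$. Let $R$ be the $2\times d$ matrix of residuals obtained by projecting the columns of $J\dot\mu^T$ onto $\mathcal T$ in the inner product $E(f^T\Omega^{-1}\tilde f)$. The information is

$$\mathcal I=E(R^T\Omega^{-1}R).$$

To interpret it, write $\varepsilon=Y-\mu_0$, $v=\sigma^2(\mu_0)$ and

$$\kappa=E(\varepsilon^3\mid X),\qquad \tau=E(\varepsilon^4\mid X)-v^2-\kappa^2/v,\qquad \Delta=(\sigma^2)'(\mu_0)-\kappa/v .$$

The linear map that takes $\xi$ to $(\varepsilon,\ \varepsilon^2-v-\kappa\varepsilon/v)^T$ turns $\Omega$ into $\operatorname{diag}(v,\tau)$ and $J$ into $(1,\Delta)^T$, and it fixes $(0,1)^T$. Hence

$$u^T\mathcal Iu=\min_{h\in\mathcal N,\ \nu\in L^2(F)}E\left[\frac{(u^T\dot\mu-h)^2}{v}+\frac{\{\Delta(u^T\dot\mu-h)-\nu(\mu_0)\}^2}{\tau}\right].\tag{3}$$

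The first term alone gives the quasi-likelihood information $\mathcal I_1=E(\tilde\mu\tilde\mu^T/v)$. Here $\tilde\mu$ is the residual of $\dot\mu$ after projection onto $\mathcal N$ with weight $1/v$.

Formula (3) shows that each of $\mathcal I$ and $\mathcal I_1$ is nonsingular exactly under (A5). It also shows that $\mathcal I\succeq\mathcal I_1$, with equality if and only if $\Delta\tilde\mu$ is a function of $\mu_0(X)$. In a natural exponential family $\Delta=0$, so that equality holds.

Under (A5) we put

$$V=\mathcal I^{-1},\qquad \Gamma_0=VR^T\Omega^{-1}.$$

Then $E(\Gamma_0\Omega\Gamma_0^T)=V$, $E(\Gamma_0J\dot\mu^T)=I_d$, and $E(\Gamma_0f)=0$ for all $f\in\mathcal T$.

## 3. Estimating the model components

Set aside a training sample $\mathcal D_0$ of size $\lfloor n/\log n\rfloor$. Call the remaining sample $\mathcal D$, and divide it into $d$ parts $\mathcal D_1,\dots,\mathcal D_d$ of nearly equal size. The average over a subsample $\mathcal E$ is denoted by $\mathbb P_{\mathcal E}$. Let

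$$r_n=n^{-1/3}/\log n,\qquad \epsilon_n=r_n/\log n,\qquad k_n=\lceil n^{1/3}/\log^8n\rceil .$$

### 3.1. Initial estimation step

This step uses only $\mathcal D_0$. For an integer $L$, let $\mathcal M_L$ be the set of functions $(\mu,w(\mu))^T$ on the unit ball such that $\mu$ is a sum of at most $L$ ridge functions with unit directions, all links satisfy $\|g_k\|_\alpha\le L$, and $\|w\|_*\le L$.

For fixed $L$, the $\epsilon$-entropy of $\mathcal M_L$ in the supremum norm is $O(\epsilon^{-1/(1+\alpha)})$ (van der Vaart & Wellner, 1996, theorem 2.7.1). We can therefore fix integers $L_n\to\infty$ such that, for large $n$, $L_n^4\le\log n$ and $\mathcal M_{L_n}$ has an $\epsilon_n$-net $\mathcal F_n\subset\mathcal M_{L_n}$ in that norm with at most $e^{k_n/10}$ elements.

Split $\mathcal D_0$ into $k_n$ groups of nearly equal size. For $f,\tilde f\in\mathcal F_n$, let $\operatorname{med}(f,\tilde f)$ be the median of the group averages of $|T-f(X)|^2-|T-\tilde f(X)|^2$. Accept $f$ if

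$$\max_{\tilde f\in\mathcal F_n}\operatorname{med}(f,\tilde f)\le r_n^2 .$$

Let $\hat{\mathcal M}$ consist of the members of $\mathcal M_{L_n}$ that are uniformly within $\epsilon_n$ of an accepted $f$.

Let $\Theta_L$ be the set of $\theta\in\Theta$ such that all the norms are at most $L$, $|b|\le L$, and $B$ contains the open ball of radius $1/L$ about $b$. It is compact for convergence of $b$ and locally uniform convergence of the functions and their first derivatives. Define

$$\hat L=\min\{L:\ m_\theta\in\hat{\mathcal M}\text{ for some }\theta\in\Theta_L\},\qquad \hat\Theta=\{\theta\in\Theta_{\hat L+1}:\ m_\theta\in\hat{\mathcal M}\}.$$

Finally, partition $\mathbb R^p$ into cubes of side $1/\log n$. On a cube with at least $\sqrt n$ training points, let $\hat\Omega$ be the sample covariance matrix of their values of $T$. Elsewhere put $\hat\Omega=I_2$.

### 3.2. Choice of weights

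Call a grid point $b\in n^{-1/2}\mathbb Z^d$ *admissible* if $b=b(\theta)$ for some $\theta\in\hat\Theta$. Choose one such $\theta$, denote its components by $(b,g_b,w_b)$, and write $m_b$ and $\mu_b$ for the corresponding functions. Put $J_b=(1,w_b'(\mu_b))^T$.

Let $\mathcal Q_b$ be the set of $M$-tuples $q$ of polynomials of degree at most $M$ whose coefficient vector satisfies $|q|\le1$ and for which $\max_{i\in\mathcal D_0}|\mu_{b,q}(X_i)|\le n^{-1/4}$.

Let $\mathcal E$ be one of $\mathcal D,\mathcal D_1,\dots,\mathcal D_d$. For an array $\Gamma=(\Gamma_i)_{i\in\mathcal E}$ of $d\times2$ matrices, define

$$e(\Gamma)=\sup_{\theta\in\hat\Theta}\frac{|\mathbb P_{\mathcal E}\Gamma(m_\theta-m_b)-(b(\theta)-b)|}{|b(\theta)-b|+n^{-1/2}},\qquad s(\Gamma)^2=\operatorname{tr}\mathbb P_{\mathcal E}\Gamma\hat\Omega\Gamma^T .\tag{4}$$

Call $\Gamma$ *feasible* if

$$e(\Gamma)<\tfrac12,\qquad \sup_{q\in\mathcal Q_b}|\mathbb P_{\mathcal E}\Gamma J_b\dot\mu_{b,q}^T|<1/\log n .\tag{5}$$

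Choose a feasible $\hat\Gamma=\hat\Gamma_{b,\mathcal E}$ that minimizes

$$\Lambda(\Gamma)=\frac{s(\Gamma)}{1-2e(\Gamma)}$$

to within $1/n$. This choice does not use the responses in $\mathcal E$. Put

$$\Lambda_{b,\mathcal E}=\Lambda(\hat\Gamma),\qquad U_{b,\mathcal E}=\mathbb P_{\mathcal E}\hat\Gamma(T-m_b).$$

If no array is feasible, put $\Lambda_{b,\mathcal E}=\infty$ and $U_{b,\mathcal E}=0$.

### 3.3. Final step

Let $\tilde b$ minimize

$$\max_{1\le l\le d}\{\sqrt n\,|U_{b,\mathcal D_l}|+\Lambda_{b,\mathcal D_l}\}\tag{6}$$

over the finitely many admissible points. The estimators are

$$\hat b=\tilde b+U_{\tilde b,\mathcal D},\qquad \hat V=\mathbb P_{\mathcal D}\,\hat\Gamma_{\tilde b,\mathcal D}\,\hat\Omega\,\hat\Gamma_{\tilde b,\mathcal D}^T .\tag{7}$$

If some step is undefined, they are given arbitrary fixed values. All choices can be made measurably, because $\hat\Theta$ takes finitely many values and the weights can be taken rational.

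### 3.4. Choice of the number of indices

The set $\hat{\mathcal M}$ does not depend on $M$. When $M$ is unknown, we use the least number $\hat M$ of ridge functions needed by a member of $\hat{\mathcal M}$, together with a parametrization for that number of directions.

## 4. Constrained estimation with orthogonal indices

To impose $\beta_j^T\beta_k=0$ for $j\ne k$, let $b$ be coordinates in a chart of the manifold of orthonormal frames. The chart should contain the true frame and fix labels and signs. Then $d=Mp-M(M+1)/2$, and section 3 applies without change.

In the setting of proposition 1(a), $\mathcal Q$ then contains only constants, so the constraint does not alter $\mathcal N$. The constrained information is $G^T\mathcal IG$, where $\mathcal I$ is the unconstrained information and $G$ is the Jacobian of the unconstrained coordinates with respect to $b$.

## 5. Examples

In both examples $X$ is uniform on $[-\frac12,\frac12]^p$ and the errors are standard normal and independent of $X$. Thus $\mathcal I=\mathcal I_1$.

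### 5.1. The cost of unknown links

Let $p=M=2$, let the directions be the coordinate axes, and let both links be $g(t)=t+\gamma t^3$ with $\gamma>0$. A rotation of $\beta_1$ changes the mean at rate $g'(X_1)X_2$. The residual of this function is $\{g'(X_1)-Eg'(X_1)\}X_2$, which is orthogonal to the corresponding residual for $\beta_2$.

The efficient variance of the angle is therefore $1/\{E(X_2^2)\operatorname{var}g'(X_1)\}$. The formula of CM gives $1/\{E(X_2^2)E g'(X_1)^2\}$. The ratio is $1+20(1+\gamma/4)^2/\gamma^2$, which is about 32 at $\gamma=1$ and is unbounded as $\gamma\to0$.

### 5.2. The role of cancelling polynomials

Let $p=M=3$, with three directions in the plane $x_3=0$. Then $\sum_kc_k\beta_k=0$ for some nonzero $c_1,c_2,c_3$, so the tuple $q_k(t)=c_kt$ belongs to $\mathcal Q$. It follows that $X_3\in\mathcal N$, although $X_3$ is orthogonal to all three spaces of ridge functions.

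The information matrix for tilting the directions out of the plane has entries

$$E(X_3^2)\operatorname{cov}\{g_{0j}'(\beta_j^TX),\ g_{0k}'(\beta_k^TX)\}.$$

Projection onto the ridge functions alone would give uncentred moments instead. These change when $g_0$ is replaced by $g_0+q$, which describes the same distribution.

## 6. Asymptotic properties

We begin with the initial step. Let $L_0$ be the least $L$ such that $m_\theta=m_0$ almost surely for some $\theta\in\Theta_L$.

**Theorem 1**

*Under (A1) and (A2), with probability tending to one,*

$$\{m\in\mathcal M_{L_n}:\|m-m_0\|\le\epsilon_n\}\subset\hat{\mathcal M}\subset\{m:\|m-m_0\|\le3r_n\},\tag{8}$$

*$\hat L=L_0$, and the eigenvalues of $\hat\Omega(X)$ lie in a fixed compact subset of $(0,\infty)$. Also $\int|\hat\Omega-\Omega|\,dP\to0$ in probability. Under the conditions of proposition 1(a), $P(\hat M=M)\to1$.*

A *path with score $S$ and velocity $u$* is a family of laws $P_t$, for small $|t|$, with two properties. First, $dP_t/dP=1+tS+o(t)$ uniformly, with $S$ bounded. Second, $E_t(T\mid X)=m_{\theta_t}(X)$, where $\theta_t$ stays in a fixed $\Theta_L$ and $b(\theta_t)=b_0+tu$.

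An estimator $b_n^*$ is *regular* if, under $P_{t/\sqrt n}^n$, the law of $\sqrt n(b_n^*-b_0)-tu$ has a limit that depends neither on the path nor on $t\in\mathbb R$.

**Theorem 2**

*Assume (A1) and (A2). If a regular estimator exists, then (A5) holds. If its limit law has finite second moments, then the covariance matrix of that law is at least $V$.*

The main result is the converse.

**Theorem 3**

*Assume (A1)–(A4), with any $M\ge1$ and $p\ge2$. A regular estimator of $b_0$ exists if and only if (A5) holds. In that case the estimator (7) is regular,*

$$\sqrt n(\hat b-b_0)=\frac1{\sqrt n}\sum_{i=1}^n\Gamma_0(X_i)\xi_i+o_p(1)\ \xrightarrow{\ \mathcal D\ }\ N(0,V),\tag{9}$$

*and $\hat V\to V$ in probability.*

In particular, (9) holds under (A1), (A2) and the conditions in both parts of proposition 1. In that case it remains true when $M$ is replaced by $\hat M$.

The next result drops the variance model. It covers binary responses, which (A1) excludes.

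**Corollary 1**

*Assume (1), $|X|\le1$, $\max_k\|g_{0k}\|_\alpha<\infty$, (A3) and (A4). Let $E(|Y|^{2+\delta}\mid X)$ be bounded for some $\delta>0$, and let $v=\operatorname{var}(Y\mid X)$ be any function bounded away from zero. Delete the second coordinate of $T$ and $m_\theta$ from the estimator and from the definition of a path. Then theorems 2 and 3 hold with $\mathcal I_1$ in place of $\mathcal I$ and influence function $\mathcal I_1^{-1}\tilde\mu\,\varepsilon/v$.*

We now compare with CM. Put

$$\Sigma_k=E\{g_{0k}'(\beta_k^TX)^2XX^T/v\},\qquad \Pi_k=I_p-\beta_k\beta_k^T .$$

In population form, the covariance stated in their theorem 3 for the $k$th unit direction is $W_k=\Pi_k\Sigma_k^{-1}\Pi_k$. The bound given by corollary 1 for that direction is $V_k=\dot\beta_k\mathcal I_1^{-1}\dot\beta_k^T$.

**Corollary 2**

*In the setting of corollary 1, let $d=M(p-1)$, let (A5) hold, and let $\Sigma_k$ be nonsingular. Then $V_k\succeq W_k$. If $M\ge2$ and $g_{0k}$ is monotone, then $V_k\ne W_k$. If in addition (2), (A1) and (A2) hold and $\Delta=0$, then no regular estimator in the model (1)–(2) has limiting covariance $W_k$ for the $k$th direction.*

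## 7. Concluding remarks

Unknown links have a cost, which by corollary 2 cannot vanish for regular estimators of the mean model with several monotone links. On the other hand, the relation between variance and mean supplies information that quasi-likelihood does not use. Formula (3) accounts for both effects, and theorem 3 shows that the resulting bound is attainable.

The results have limits. The design is random, whereas that of CM is fixed, and the asymptotics are for a fixed law $P$. The exponent $\alpha$ is taken as known, although it may be arbitrarily small. Theorem 3 places no further restriction on a bounded design beyond (A2)–(A4), but for discrete predictors these conditions must be checked case by case. Finally, the net $\mathcal F_n$ is very large. We do not show that backfitting, or any other fast algorithm, attains the bound.

## References

Ai, C. & Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* **71**, 1795-1843.

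Balasubramanian, K., Fan, J. & Yang, Z. (2018). Tensor methods for additive index models under discordance and heterogeneity. arXiv:1807.06693.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60**, 567-596.

Chen, H. (1991). Estimation of a projection-pursuit type regression model. *Ann. Statist.* **19**, 142-157.

Chen, Y. & Samworth, R.J. (2016). Generalized additive and index models with shape constraints. *J. Roy. Statist. Soc. Ser. B* **78**, 729-754.

Chiou, J.-M. & Müller, H.-G. (1998). Quasi-likelihood regression with unknown link and variance functions. *J. Amer. Statist. Assoc.* **93**, 1376-1387.

Chiou, J.-M. & Müller, H.-G. (2004). Quasi-likelihood regression with multiple indices and smooth link and variance functions. *Scand. J. Statist.* **31**, 367-386.

Cui, X., Härdle, W.K. & Zhu, L. (2011). The EFM approach for single-index models. *Ann. Statist.* **39**, 1658-1688.

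Diaconis, P. & Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* **5**, 175-191.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Friedman, J.H. & Stuetzle, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76**, 817-823.

Godambe, V.P. & Thompson, M.E. (1989). An extension of quasi-likelihood estimation. *J. Statist. Plann. Inference* **22**, 137-152.

Hall, P. (1989). On projection pursuit regression. *Ann. Statist.* **17**, 573-588.

Hirshberg, D.A. & Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206-3227.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58**, 71-120.

Kruskal, J.B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* **18**, 95-138.

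Kuchibhotla, A.K. & Patra, R.K. (2020). Efficient estimation in single index models through smoothing splines. *Bernoulli* **26**, 1587-1618.

Lian, H., Liang, H. & Carroll, R.J. (2015). Variance function partially linear single-index models. *J. Roy. Statist. Soc. Ser. B* **77**, 171-194.

Lin, H., Zhao, S., Liu, L. & Zhang, W. (2023). Structured ultrahigh dimensional multiple-index models with efficient estimation in computation and theory. *Statist. Sinica* **33**, 2137-2160.

Lugosi, G. & Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* **22**, 925-965.

Ma, Y. & Zhu, L. (2014). On estimation efficiency of the central mean subspace. *J. Roy. Statist. Soc. Ser. B* **76**, 885-901.

Peng, Z., Zhu, L. & Xie, Y. (2026). Efficient first-order methods for estimating generalized additive index models. arXiv:2605.29112.

Pinkus, A. (2015). *Ridge functions.* Cambridge University Press.

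van der Vaart, A.W. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178-204.

van der Vaart, A.W. (1998). *Asymptotic statistics.* Cambridge University Press.

van der Vaart, A.W. & Wellner, J.A. (1996). *Weak convergence and empirical processes.* Springer, New York.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299-303.

Wang, T., Zhang, J., Liang, H. & Zhu, L. (2015). Estimation of a groupwise additive multiple-index model and its applications. *Statist. Sinica* **25**, 551-566.

Wedderburn, R.W.M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss-Newton method. *Biometrika* **61**, 439-447.

Xu, J., Jia, Y., Chen, Y. & Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Yuan, M. (2011). On the identifiability of additive index models. *Statist. Sinica* **21**, 1901-1911.

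## Appendix A. Proof of identifiability

By the definition of $\rho$, there are homogeneous polynomials $\pi_k$ of degree $\rho$ with $\pi_k(\beta_j)=1_{\{j=k\}}$. Suppose that $\mu_{b_0,q}$ vanishes on an open ball, with $q$ continuous. Applying $\pi_k(\partial)$ in the sense of distributions gives $q_k^{(\rho)}=0$ on the projection of that ball onto $\beta_k$.

*Proof of proposition 1(b).* Let the support be $\bar G$, with $G$ open and connected, and let $q$ be as in (A4). By continuity $\mu_{b_0,q}=0$ on $G$. Thus $q_k^{(\rho)}=0$ on the interval $\beta_k^TG$. On the closure of this interval, $q_k$ and $q_k'$ agree with a polynomial $q_k^*$ of degree less than $\rho$ and its derivative. Then $q^*\in\mathcal Q$ and $\dot\mu_q=\dot\mu_{q^*}$ almost surely. ∎

*Proof of proposition 1(a).* Put $r=2\rho+1$. For $\phi\in C_c^\infty(G_0)$, a continuous $g$ and a unit vector $y$, define

$$\lambda(g,y)=\int g(y^Tx)\,(y^T\partial)^r\phi(x)\,dx .$$

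For every homogeneous polynomial $\pi$ of degree $r$,

$$\int g(y^Tx)\,\pi(\partial)\phi(x)\,dx=\pi(y)\lambda(g,y).\tag{10}$$

This follows by integration by parts for smooth $g$, and by approximation in general.

As a functional of $\phi$, $\lambda_k=\lambda(g_{0k},\beta_k)$ is not identically zero, because $g_{0k}$ is not a polynomial of degree less than $r$ on $\beta_k^TG_0$. Fix $\phi$ such that all $\lambda_k\ne0$. The tensor-valued map $\Phi(f)=\int f\,\partial^{\otimes r}\phi\,dx$ is continuous on the square integrable functions of $X$, and by (10)

$$\Phi(\mu_0)=\sum_k\lambda_k\,\beta_k^{\otimes\rho}\otimes\beta_k^{\otimes\rho}\otimes\beta_k .$$

Kruskal (1977) showed that a sum of $M$ three-way rank-one terms has rank $M$, and has no other decomposition of that length, if the Kruskal ranks of its three factor matrices add up to at least $2M+2$. The Kruskal rank is the largest $j$ such that every $j$ columns are independent. For $M\ge2$ the ranks here are $M$, $M$ and at least 2. If $\mu_\theta=\mu_0$ almost surely, then $\Phi(\mu_\theta)=\Phi(\mu_0)$, so the two sets of lines coincide. For $M=1$ this conclusion is immediate. This proves (A3).

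Viewed as a $p^\rho\times p^{\rho+1}$ matrix, $\Phi(\mu_0)$ has rank $M$. The image under $\Phi$ of a sum of fewer than $M$ ridge functions has smaller rank. Continuity of $\Phi$ gives the assertion about distance.

For (A5), take $u\ne0$ and choose $k$ with $z=\dot\beta_ku\ne0$. Note that $z^T\beta_k=0$. Let

$$\pi(y)=\pi_k(y)^2\,z^Ty,\qquad \Psi(f)=\int f\,\pi(\partial)\phi\,dx .$$

The polynomial $\pi$ vanishes at every $\beta_j$, so $\Psi$ annihilates the ridge functions in these directions. The gradient of $\pi$ is $z$ at $\beta_k$ and zero at the other $\beta_j$. Since $\lambda(g,y)$ is continuous in $y$, differentiating

$$\Psi(\mu_{b,g})=\sum_j\pi(\beta_j(b))\,\lambda(g_j,\beta_j(b))$$

at $b_0$ gives $\Psi(\dot\mu_g)=\lambda(g_k,\beta_k)\,\dot\beta_k^Tz$.

For $g=q\in\mathcal Q$ this is zero, because $q_k^{(\rho)}=0$. Hence the continuous functional $\Psi$ vanishes on $\mathcal N$, while $\Psi(u^T\dot\mu)=\lambda_k|z|^2\ne0$. ∎

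## Appendix B. Proof of theorems

The letter $C$ denotes constants that do not depend on $n$.

*Proof of theorem 1.* For $f,\tilde f\in\mathcal F_n$, the difference of losses is $(\tilde f-f)^T(2T-f-\tilde f)$. Its mean is $\|f-m_0\|^2-\|\tilde f-m_0\|^2$. Its variance is at most $C\log n\,\|f-\tilde f\|^2$, since $|f|,|\tilde f|\le2L_n^2$.

Each group has size of order $n^{2/3}\log^7n$. By Chebyshev's inequality, for large $n$ a group average differs from its mean by more than $\epsilon_n\|f-\tilde f\|$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $e^{-k_n/4}$. There are at most $e^{k_n/5}$ pairs. Thus, with probability tending to one, for all pairs,

$$\big|\operatorname{med}(f,\tilde f)-\|f-m_0\|^2+\|\tilde f-m_0\|^2\big|\le\epsilon_n\|f-\tilde f\| .$$

If $\|f-m_0\|\le2\epsilon_n$, it follows that

$$\max_{\tilde f}\operatorname{med}(f,\tilde f)\le\max_{y\ge0}\{4\epsilon_n^2-y^2+\epsilon_n(2\epsilon_n+y)\}\le7\epsilon_n^2,$$

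so $f$ is accepted. Conversely, let $f$ be accepted, put $y=\|f-m_0\|$, and take $\tilde f$ within $\epsilon_n$ of $m_0$. Then $y^2-\epsilon_n^2-\epsilon_n(y+\epsilon_n)\le r_n^2$, so $y\le2r_n$ for large $n$. This proves (8).

By compactness, $\|m_\theta-m_0\|$ is bounded away from zero on $\Theta_L$ when $L<L_0$. Hence (8) gives $\hat L=L_0$ for large $n$. In the same way, (8) and proposition 1(a) give $\hat M=M$.

There are $O(\log^pn)$ relevant cubes. Let $\bar\Omega$ be the covariance of $T$ given the cube. It is bounded, and it is at least the conditional mean of $\Omega$ given the cube. Also $\bar\Omega\to\Omega$ in $L^1(P)$. Indeed, conditional expectations on partitions of vanishing mesh converge for continuous functions, and hence for all integrable functions.

The entries of $T$ and $TT^T$ have bounded conditional moments of order $a=1+\delta/4$. We use the inequality $E|\sum Z_i|^a\le2\sum E|Z_i|^a$ for independent centred variables (von Bahr & Esseen, 1965), conditionally on the cubes to which the training points belong. In a cube with at least $\sqrt n$ points, $|\hat\Omega-\bar\Omega|$ exceeds any given positive number with probability $O(n^{-\delta/8})$. So $|\hat\Omega-\bar\Omega|\to0$ in probability, uniformly over these cubes.

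With probability tending to one, these include all cubes of probability at least $n^{-1/4}$. The remaining cubes have total probability $o(1)$. Both assertions about $\hat\Omega$ follow. ∎

We shall use the curves $\theta_t=(b_0+tu,\ g_0+th,\ w_0+t\nu)$, where the $h_k$ are smooth and $\nu$ is smooth with compact support. Uniformly in $x$,

$$m_{\theta_t}=m_0+t\dot m+o(t),\qquad \dot m=J(u^T\dot\mu+\mu_{b_0,h})+(0,\nu(\mu_0))^T .\tag{11}$$

The functions $\dot m$ with $u=0$, together with the columns of $J\dot\mu_q^T$ for $q\in\mathcal Q$, span a dense subspace $\mathcal T_0$ of $\mathcal T$.

*Proof of theorem 2.* The argument follows van der Vaart (1991). We give it in full because the scores of our paths need not form a linear space.

Let $\xi_K$ be $T1_{\{|T|\le K\}}$ minus its conditional mean given $X$, and put $\psi_K=\{E(\xi_K\xi^T\mid X)\}^{-1}\xi_K$. By (A1), for large $K$ the function $\psi_K$ is bounded, with $E(\psi_K\mid X)=0$ and $E(\xi\psi_K^T\mid X)=I_2$. Moreover, $E(\psi_K\psi_K^T\mid X)\to\Omega^{-1}$ uniformly as $K\to\infty$. Consequently

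$$dP_t/dP=1+(m_{\theta_t}-m_0)^T\psi_K$$

defines a path with score $\dot m^T\psi_K$ and velocity $u$.

Starting the curve at $g_0+q$, with $q\in\mathcal Q$, gives another path, with $Ju^T\dot\mu_q$ added to $\dot m$. Hence, for each $u$ and each $f\in\mathcal T_0$, the pair $(S,u)$ with $S=(Ju^T\dot\mu-f)^T\psi_K$ is a finite linear combination of pairs $(S_j,u_j)$ belonging to paths.

Let $b_n^*$ be regular. Along a subsequence, $\sqrt n(b_n^*-b_0)$ and the sums $n^{-1/2}\sum_iS_j(X_i,Y_i)$ converge jointly to $U$ and $Z_j$. Let $\varphi$ be the characteristic function of $U$. Regularity and Le Cam's third lemma (van der Vaart, 1998, theorem 6.6) give

$$E\exp\{iz^TU+tZ_j-t^2ES_j^2/2\}=e^{itz^Tu_j}\varphi(z).$$

Differentiate at $t=0$ and form the linear combination. The result is

$$E(e^{iz^TU}Z)=iz^Tu\,\varphi(z),\qquad Z\sim N(0,ES^2).\tag{12}$$

Apply the Cauchy–Schwarz inequality, let $K\to\infty$, and minimize over $f$. This gives $|z^Tu|^2|\varphi(z)|^2\le u^T\mathcal Iu$. Since $\varphi$ does not vanish near zero, $\mathcal I$ is nonsingular.

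If $E|U|^2<\infty$, differentiation of (12) at $z=0$ gives $E(UZ)=u$. The same steps then give $(z^Tu)^2\le\operatorname{var}(z^TU)\,u^T\mathcal Iu$. Take $u=Vz$. ∎

The next lemma controls the derivative of the variance function without any regularity of the density of $F$.

**Lemma 1**

*For every $\eta>0$ there is a Borel set $A$ with $F(A)>1-\eta$ and the following property. For every $K$ there is a $C$ such that $\|f\|_*\le K$ implies*

$$\int_Af'^2\,dF\le C\Big(\int f^2\,dF\Big)^{1/2}.$$

*Proof.* Choose $\omega>0$ such that the set $A_0$ on which the density lies in $[\omega,1/\omega]$ has $F(A_0)>1-\eta/2$. By the Lebesgue density theorem and Egorov's theorem, there are $h_0>0$ and $A\subset A_0$ with $F(A)>1-\eta$ such that $A_0\cap[t-h,t+h]$ has measure at least $h$ for all $t\in A$ and $h\le h_0$.

The square of the tangent line to $f$ at $t$ has integral at least $f'(t)^2h^3/12$ over this set. On the set, the tangent line differs from $f$ by at most $Kh^2/2$. Therefore

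$$f'(t)^2\le24h^{-3}\int_{A_0\cap[t-h,t+h]}f^2(s)\,ds+12K^2h^2 .$$

Integration over $A$ gives

$$\int_Af'^2\,dF\le48\,\omega^{-2}h^{-2}\int f^2\,dF+12K^2h^2 .$$

Take $h=(\int f^2dF)^{1/4}$ if this lies in $(0,h_0]$, and let $h\to0$ if it is zero. In the remaining case the assertion follows from $|f'|\le K$. ∎

From now on assume (A1)–(A5). Suppose that $\theta=(b,g,w)$ also represents $m_0$. Then $b=b_0$ by (A3), the coordinates of $\dot\mu_g-\dot\mu$ lie in $\mathcal N$ by (A4), and $w'=w_0'$ $F$-almost everywhere by lemma 1. Thus $\mathcal T$, $R$ and $\Gamma_0$ do not depend on the representation, and we may take $\theta_0\in\Theta_{L_0}$.

Write $\Gamma_0=(a-w_0'(\mu_0)c_0,\ c_0)$, so that $a=\Gamma_0J$. The properties of $\Gamma_0$ in section 2.3 say that

$$E(ah)=0\ \ (h\in\mathcal N),\qquad E(a\dot\mu^T)=I_d,\qquad E(c_0\mid\mu_0)=0 .\tag{13}$$

Call $\Gamma=(a-w_0'(\mu_0)c,\ c)$ *tame* if $c$ is bounded, $E(c\mid\mu_0)=0$, and $c$ vanishes unless $\mu_0$ lies in one of the sets $A$ of lemma 1. Tame functions approximate $\Gamma_0$ in $L^2(P)$. To see this, truncate $c_0$, subtract the conditional mean given $\mu_0$, and multiply by $1_A(\mu_0)$.

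**Lemma 2**

*Fix $L$ and a tame $\Gamma$. Uniformly over $\theta=(b,g,w)\in\Theta_L$ with $\|m_\theta-m_0\|\le3r_n$,*

$$E\{\Gamma(m_\theta-m_0)\}=b-b_0+o(|b-b_0|+n^{-1/2}),\tag{14}$$

$$E\{|c|\,|w'(\mu_\theta)-w_0'(\mu_0)|\}=O(r_n^{1/2}),\qquad \|w'(\mu_\theta)-w_0'(\mu_0)\|=o(1).\tag{15}$$

*Proof.* Put $f=w-w_0$ and $D=\mu_\theta-\mu_0$. Then $\|D\|\le3r_n$ and

$$\|f(\mu_0)\|\le\|w(\mu_\theta)-w_0(\mu_0)\|+L\|D\|\le Cr_n .$$

Lemma 1 gives $\int_Af'^2dF\le Cr_n$ for each of its sets $A$. Since $f'$ is bounded and $w'$ is Lipschitz, (15) follows.

By Taylor's formula,

$$\Gamma(m_\theta-m_0)=aD+c\{f(\mu_0)+f'(\mu_0)D+O(D^2)\}.$$

The term $cf(\mu_0)$ has mean zero. The other two terms involving $c$ have means $O(r_n^{3/2})$ and $O(r_n^2)$. Both are $o(n^{-1/2})$.

It remains to treat $E(aD)$. Take any sequence $\theta_n=(b_n,g_n,w_n)$ in the stated sets. By compactness we may pass to a subsequence along which $b_n\to b^*$ and $g_n\to g^*$ in $C^1$. Then $\mu_{b^*,g^*}=\mu_0$ almost surely, so $b^*=b_0$ by (A3). By (A4) and (13), $E(a\dot\mu_{g^*}^T)=I_d$.

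Both $\mu_0$ and $\mu_{b_0,g_n}$ belong to $\mathcal N$. Hence

$$E(aD)=E\{a(\mu_{b_n,g_n}-\mu_{b_0,g_n})\}=E(a\dot\mu_{g^*}^T)(b_n-b_0)+o(|b_n-b_0|).$$

As the sequence was arbitrary, (14) holds uniformly. ∎

We now work on the event of theorem 1, which depends only on $\mathcal D_0$. On it $\theta_0\in\hat\Theta$, and $\hat\Theta$ is contained in the nonrandom set of lemma 2 with $L=L_0+1$. By truncation, theorem 1 and Markov's inequality given $\mathcal D_0$,

$$\mathbb P_{\mathcal E}\{|\Gamma|^2|\hat\Omega-\Omega|\}=o_p(1)\quad\text{for every square integrable }\Gamma(X).\tag{16}$$

**Lemma 3**

*Let $b=b_n$ be nonrandom grid points with $b-b_0=O(n^{-1/2})$, and let $\mathcal E$ be one of $\mathcal D,\mathcal D_1,\dots,\mathcal D_d$. With probability tending to one, $b$ is admissible and feasible weights exist. Moreover,*

$$e(\hat\Gamma)=o_p(1),\qquad \Lambda_{b,\mathcal E}=(\operatorname{tr}V)^{1/2}+o_p(1),\qquad \mathbb P_{\mathcal E}|\hat\Gamma-\Gamma_0|^2=o_p(1).$$

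*Proof.* By (8), $(b,g_0,w_0)\in\hat\Theta$ for large $n$, so $b$ is admissible.

*Step 1: the polynomials.* If $q\in\mathcal Q$ and $|q|\le1$, then $|\mu_{b,q}(X)|\le C|b-b_0|$ almost surely. Thus $q\in\mathcal Q_b$ for large $n$.

Conversely, $q\in\mathcal Q_b$ implies $\mathbb P_{\mathcal D_0}\mu_{b_0,q}^2\le Cn^{-1/2}$. This quadratic form in $q$ vanishes on $\mathcal Q$. By the law of large numbers, it converges to a positive definite form on the finite-dimensional orthogonal complement of $\mathcal Q$. So all members of $\mathcal Q_b$ are within $O_p(n^{-1/4})$ of $\mathcal Q$.

*Step 2: an upper bound for $\Lambda$.* Fix a tame $\Gamma$ and consider the weights $\Gamma_i=\Gamma(X_i)$. A supremum-norm $\epsilon$-net for $\{m_\theta:\theta\in\Theta_L\}$ gives brackets of $L^2$ size $O(\epsilon\|\Gamma\|)$ for the coordinates of $\Gamma(m_\theta-m_0)$. The bracketing entropy is $O(\epsilon^{-1/(1+\alpha)})$, and its square root is integrable at zero. The class is therefore Donsker (van der Vaart, 1998, theorem 19.5).

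Since $m_\theta$ is uniformly bounded, truncation of $\Gamma$ shows that $\|\Gamma(m_\theta-m_0)\|\to0$ uniformly on the set of lemma 2. By asymptotic equicontinuity and (14), uniformly on $\hat\Theta$,

$$\mathbb P_{\mathcal E}\Gamma(m_\theta-m_0)=b(\theta)-b_0+o_p(|b(\theta)-b_0|+n^{-1/2}).$$

Subtract the same expansion at $(b,g_b,w_b)$ and use $b-b_0=O(n^{-1/2})$. This gives $e(\Gamma)=o_p(1)$.

Next,

$$\Gamma J_b=a+c\{w_b'(\mu_b)-w_0'(\mu_0)\}.$$

By (15) and Markov's inequality given $\mathcal D_0$, the second term contributes $O_p(r_n^{1/2})$ to the supremum in (5). For the first term, (13) gives $\mathbb P_{\mathcal E}a\dot\mu_q^T=O_p(n^{-1/2})$ uniformly on bounded subsets of $\mathcal Q$. By step 1, its contribution is $O_p(n^{-1/4})$. So $\Gamma$ is feasible with probability tending to one.

By (16), $s(\Gamma)^2\to\operatorname{tr}E(\Gamma\Omega\Gamma^T)$ in probability. Tame functions approximate $\Gamma_0$, and therefore

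$$\Lambda_{b,\mathcal E}\le(\operatorname{tr}V)^{1/2}+o_p(1).\tag{17}$$

In particular $\mathbb P_{\mathcal E}|\hat\Gamma|^2=O_p(1)$.

*Step 3: a lower bound for $s$.* Write $\hat e=e(\hat\Gamma)$ and $\hat s=s(\hat\Gamma)$. Take a curve (11) and put $t=n^{-2/5}$. For large $n$, $\theta_t\in\Theta_{L_0+1}$ and $\|m_{\theta_t}-m_0\|\le\epsilon_n$, so $\theta_t\in\hat\Theta$. Apply (4) at $\theta_t$ and at $\theta_0$, subtract, and divide by $t$. Since $n^{-1/2}=o(t)$,

$$|\mathbb P_{\mathcal E}\hat\Gamma\dot m-u|\le\hat e\,|u|+o_p(1).\tag{18}$$

For $q\in\mathcal Q$, step 1, (5), (15) and the Cauchy–Schwarz inequality give $\mathbb P_{\mathcal E}\hat\Gamma J\dot\mu_q^T=o_p(1)$. Together with (18) for $u=0$, this shows that $\mathbb P_{\mathcal E}\hat\Gamma f=o_p(1)$ for every $f\in\mathcal T_0$. The same holds for every $f\in\mathcal T$, by density, the Cauchy–Schwarz inequality and the law of large numbers.

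Put $\hat A=\mathbb P_{\mathcal E}\hat\Gamma J\dot\mu^T$, which is $O_p(1)$. Apply (18) with $h=0$ and $\nu=0$ on arbitrarily fine finite nets of unit vectors $u$. It follows that the operator norm of $\hat A-I_d$ is at most $\hat e+o_p(1)$.

Now $\Omega\Gamma_0^T=RV$, and the columns of $R-J\dot\mu^T$ lie in $\mathcal T$. Using (16), we obtain

$$\operatorname{tr}\mathbb P_{\mathcal E}\hat\Gamma\hat\Omega\Gamma_0^T=\operatorname{tr}(\hat AV)+o_p(1)\ge(1-\hat e)\operatorname{tr}V+o_p(1).\tag{19}$$

The left side is at most $\hat s\,s(\Gamma_0)$, and $s(\Gamma_0)^2\to\operatorname{tr}V$ in probability. Combining this with (17) gives

$$(1-\hat e)(\operatorname{tr}V)^{1/2}-o_p(1)\le\hat s\le(1-2\hat e)(\operatorname{tr}V)^{1/2}+o_p(1).$$

Hence $\hat e\to0$ and $\hat s^2\to\operatorname{tr}V$ in probability. Expanding the square and using (19) gives $s(\hat\Gamma-\Gamma_0)^2=o_p(1)$. The lemma follows because $\hat\Omega$ is bounded below. ∎

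*Proof of theorem 3.* The necessity of (A5) is theorem 2. For the converse, take $\theta=\theta_0$ in (4). For every admissible $b$ with feasible weights,

$$|b+U_{b,\mathcal E}-b_0-\mathbb P_{\mathcal E}\hat\Gamma\xi|\le e(\hat\Gamma)\,(|b-b_0|+n^{-1/2}).\tag{20}$$

Condition on $\mathcal D_0$ and on all the $X_i$. The weights are then fixed, and the $\xi_i$ outside $\mathcal D_0$ are independent and centred, with bounded covariances.

For a sequence $b$ as in lemma 3, Chebyshev's inequality gives $\sqrt n\,\mathbb P_{\mathcal E}(\hat\Gamma-\Gamma_0)\xi=o_p(1)$. Thus (20) yields

$$b+U_{b,\mathcal E}-b_0=\mathbb P_{\mathcal E}\Gamma_0\xi+o_p(n^{-1/2}).\tag{21}$$

Applying this to a grid point nearest to $b_0$ shows that the minimum of (6) is $O_p(1)$.

We next show that distant grid points have large values of (6). Fix $K$, and let $b$ be admissible with $t=\sqrt n|b-b_0|\ge4K+2$. Suppose that (6) is at most $K$ at $b$. Then in each of the $d$ subsamples we have $s(\hat\Gamma)\le K$ and $e(\hat\Gamma)<1/2$, and by (20)

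$$\sqrt n\,|\mathbb P_{\mathcal D_l}\hat\Gamma\xi|\ge t-\tfrac12(t+1)-K\ge t/4 .$$

Because $\hat\Omega$ is bounded below, each of these $d$ events has conditional probability at most $CK^2/t^2$. The events are conditionally independent, so their intersection has conditional probability at most $(CK^2/t^2)^d$.

The sum of $t^{-2d}$ over the grid points with $t\ge t_0$ is $O(t_0^{-d})$, uniformly in $n$. Letting first $t_0$ and then $K$ be large shows that $\tilde b-b_0=O_p(n^{-1/2})$.

For fixed $t_0$, the number of grid points within $t_0n^{-1/2}$ of $b_0$ is bounded. So lemma 3 and (21) hold uniformly over these points, and therefore at $\tilde b$. Since $\mathcal D_0$ has size $o(n)$, this proves (9). Lemma 3 and (16) give $\hat V\to V$ in probability.

Finally, consider a path with score $S$ and velocity $u$. Uniformly in $x$,

$$m_{\theta_t}-m_0=tE(\xi S\mid X)+o(t).$$

Formula (14) with $t=n^{-1/2}$ gives $E(\Gamma\xi S)=u$ for every tame $\Gamma$, and hence for $\Gamma_0$. Regularity now follows from (9) and Le Cam's third lemma. ∎

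*Proof of corollary 1.* Repeat the proofs with $T=Y$, $\Omega=v$, $J=J_b=1$ and $\mathcal T=\mathcal N$. The functions $w$, $\nu$ and $c$ are absent, and $\Gamma_0=a=\mathcal I_1^{-1}\tilde\mu/v$ is itself tame. Lemma 1 and (15), which are the only places where the density of $F$ was used, are not needed. The moment assumption was used only through a bounded conditional moment of $|T|$ of order greater than two. ∎

*Proof of corollary 2.* Write $g_k'$ for $g_{0k}'(\beta_k^TX)$, and define

$$a_k=\dot\beta_k\mathcal I_1^{-1}\tilde\mu/v,\qquad a_k^\circ=\Pi_k\Sigma_k^{-1}g_k'X/v .$$

Then $E(va_ka_k^T)=V_k$ and $E(va_k^\circ a_k^{\circ T})=W_k$, and $a_k$ is orthogonal to $\mathcal N$.

We claim that $E(a_kg_k'X^T)=\Pi_k$. The matrix on the left annihilates $\beta_k$, because $g_k'\beta_k^TX\in\mathcal N$. For $z\perp\beta_k$, since $d=M(p-1)$, we can choose $u$ with $\dot\beta_ku=z$ and $\dot\beta_ju=0$ for $j\ne k$. Then $g_k'z^TX=u^T\dot\mu$, and $E(a_k\dot\mu^Tu)=z$. This proves the claim.

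It follows that $E(va_ka_k^{\circ T})=W_k$, and so

$$V_k-W_k=E\{v(a_k-a_k^\circ)(a_k-a_k^\circ)^T\}\succeq0 .$$

Suppose that $V_k=W_k$. Then $a_k^\circ=a_k$ is orthogonal to every $\beta_j^TX$. With $H=E(g_k'XX^T/v)$, this reads

$$\Pi_k\Sigma_k^{-1}H\beta_j=0,\qquad j=1,\dots,M .$$

If $g_{0k}$ is monotone, then $g_k'$ has one sign. The matrix $H$ is then definite, since $z^THz=0$ would imply $z^T\Sigma_kz=0$. So $\Pi_k\Sigma_k^{-1}H$ has a one-dimensional kernel, which cannot contain two nonparallel directions. Hence $V_k\ne W_k$ when $M\ge2$.

If $\Delta=0$, then $\mathcal I=\mathcal I_1$ by (3), and the last assertion follows from theorem 2. ∎
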